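\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\ }

\title{Asymptotically maximin tests for ordered alternatives\\
based on precedence and exceedance statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Precedence and exceedance tests require a choice of threshold. We propose an
exponential average over all thresholds and prove that it is asymptotically
maximin, among all tests, against the whole class of likelihood ratio ordered
alternatives. Let $n$ be the smaller sample size and $\Delta^2$ the Hellinger
noncentrality. The best power that a level $\alpha$ test can guarantee on
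$\Delta^2\ge c\sqrt{\log n}$ tends to $\Phi(\kappa c-z_\alpha)$, where
$\kappa=1.336\ldots$ is explicit, and every test attaining it is asymptotically
equivalent to ours. No smoothness is assumed, and the ratio of the sample sizes
is arbitrary. The method also gives the exact limiting maximin power for ordered
normal means, where Bartholomew's likelihood ratio test turns out to have
efficiency $0.432$, and for testing independence against total positivity.

\medskip\noindent\textbf{AMS Subject Classification:} 62G10; 62G20; 62C20
\end{abstract}

\section{Introduction}

Consider two independent samples, $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, whose
distribution functions $F$ and $G$ are continuous. Quick tests of $H_0:F=G$
against the alternative that $Y$ tends to be larger use the exceedance and
precedence counts
\[
A_s=\#\{j:Y_j>X_{(m-s)}\},\qquad B_r=\#\{i:X_i<Y_{(r+1)}\}.
\]
The sum $A_0+B_0$ goes back to \v{S}id\'ak and Vondr\'a\v{c}ek \cite{SV} and
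Tukey \cite{Tu}. Stoimenova and Balakrishnan \cite{SB} moved the thresholds
inwards and found that $V_\rho=A_{[\rho m]}+B_{[\rho n]}$ often has more power.
The optimality results available for such tests concern particular families,
such as uniform shifts \cite{HS} and Lehmann alternatives \cite{LC}; see also
\cite{BN}. This leaves two questions. Which thresholds should be used when the
alternative is only known to be ordered? Can the resulting test compete with all
other tests?

We answer both questions for the likelihood ratio order
\[
H_{LR}:\quad dG/dF\ \text{ is nondecreasing, with values in }[0,\infty].
\]
This class contains the Lehmann alternatives and the positive shifts of every
log-concave density. We measure an alternative by
\[
\Delta^2=4\nu\int\big(\sqrt{dF}-\sqrt{dG}\,\big)^2,\qquad \nu=\frac{mn}{m+n}.
\]
In regular problems this is the usual noncentrality: a test designed for the
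given pair $(F,G)$ has asymptotic power $\Phi(\Delta-z_\alpha)$, where
$z_\alpha=\Phi^{-1}(1-\alpha)$. We determine the limit of the largest power that
can be guaranteed when the pair is unknown. It is attained by an explicit
combination of precedence statistics, and asymptotically by no other test.

\bigskip

Tests against $H_{LR}$ have been proposed in \cite{DKR,CT}, and rank tests with
estimated scores are treated in \cite{BeN}. One well-chosen threshold preserves
the squared Hellinger distance up to a logarithmic factor \cite{PJL}. Compton and
Valiant \cite{CV} used this fact to adapt to an unknown symmetric log-concave
location family at a polylogarithmic cost, which Wang and Gao \cite{WG} reduced
to a constant. Our result shows that, without a location structure, the cost is
of exact order $\sqrt{\log n}$, and it identifies the constant.

The closest earlier work concerns the Gaussian analogue, which is to test the
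equality of $n$ normal means against an increasing trend. Bartholomew \cite{Ba}
introduced the likelihood ratio test, and Abelson and Tukey \cite{AT} found the
maximin linear test. Wei, Wainwright and Guntuboyina \cite{WWG} proved that the
minimax squared separation is of order $\sqrt{\log n}$ and that the likelihood
ratio test attains this order. Han, Sen and Shen \cite{HSS} obtained power
formulas for likelihood ratio tests under convex constraints. To our knowledge,
the maximin power itself was not known. We obtain it, and find that the
likelihood ratio test falls well short of it. We also solve the corresponding
problem for independence against positive likelihood ratio dependence \cite{Le}.

Exponential averages over a change point are familiar from Andrews and Ploberger
\cite{AP}, and sparse priors as a route to sharp minimax testing are due to
Ingster and Suslina \cite{IS}. Our use of a second moment to identify a
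likelihood ratio follows the pattern of \cite{Ja}. The main new ingredient is a
sharp inequality, Lemma~\ref{key}, which reduces every ordered alternative to
isolated steps in the likelihood ratio.

\bigskip

Section~\ref{stat} defines the statistic and Section~\ref{null} gives its null
distribution. Section~\ref{power} contains the maximin theorem.
Section~\ref{related} treats normal means and independence, and
Section~\ref{disc} compares the test with classical ones. All theorems are proved
in the Appendix.

\section{The proposed test statistic}\label{stat}

For $p=1,2$, put
\begin{equation}\label{const}
E_p(x)=4^p\sum_{k\ge1}\frac{x^k}{k^p\,k!},\qquad
\gamma_p=\min_{x>0}\frac{E_p(x)}{x^2},\qquad \kappa_p=\sqrt{\gamma_p/2}.
\end{equation}
The function being minimized is strictly convex and tends to infinity at both
ends. Write $\lambda_p^2$ for its minimizer, with $\lambda_p>0$. Numerically,
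\[
\lambda_1\approx1.579,\quad \kappa_1\approx1.336,\qquad
\lambda_2\approx1.953,\quad \kappa_2\approx2.054 .
\]
The two-sample problem uses $p=1$.

We take $n\le m$ throughout. If $m<n$, interchange the samples and change their
signs; this preserves $H_{LR}$ and replaces the $B_r$ by the $A_s$. For
$1\le j\le n$, let
\[
u_j=\frac j{n+1},\qquad w_j=\frac1j+\frac1{n+1-j},\qquad
Z_j=\frac{\sqrt\nu\,(B_{j-1}/m-u_j)}{\sqrt{u_j(1-u_j)}} .
\]
The $S$-test rejects $H_0$ for large values of
\begin{equation}\label{S}
S=\sum_{j=1}^n w_j\Big\{\exp\big(\lambda_1Z_j-\lambda_1^2/2\big)-1\Big\}.
\end{equation}
Thus every threshold proportion $\rho$ is used, with weight
$d\rho/\{\rho(1-\rho)\}$. The statistic depends neither on the level nor on the
size of the alternative to be detected.

\smallskip\noindent\textbf{Example 1.} For the insulating fluid data in
\cite[Example 1]{SB}, $m=n=10$ and the computation is as follows.
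\begin{center}
\begin{tabular}{l*{10}{c}}\hline
$j$&1&2&3&4&5&6&7&8&9&10\\ \hline
$B_{j-1}$&5&5&5&7&7&9&9&10&10&10\\
$Z_j$&3.18&1.84&1.14&1.56&1.10&1.59&1.23&1.37&1.05&0.71\\ \hline
\end{tabular}
\end{center}
These values give $S\approx53.3$.

\section{Null distribution}\label{null}

Under $H_0$, the $\binom{m+n}n$ sequences $0\le B_0\le\dots\le B_{n-1}\le m$ are
equally likely. Hence $S$ is distribution-free. We use its exact critical value,
randomizing at that value to obtain size $\alpha$. All limits below are taken as
$n\to\infty$, with $m\ge n$ otherwise arbitrary.

\begin{theorem}\label{thnull}
Under $H_0$, $S/\sqrt{2\gamma_1\lambda_1^4\log n}$ converges in distribution to
$N(0,1)$.
\end{theorem}

\section{Power under ordered alternatives}\label{power}

\subsection{Likelihood ratio order}

Fix $\alpha\in(0,1)$ and $c>0$. For a test $\varphi$, let $\beta_n(\varphi,c)$ be
the infimum of its power over all pairs in $H_{LR}$ with
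$\Delta^2\ge c\sqrt{\log n}$. Denote the $S$-test by $\varphi_n^*$.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] $\beta_n(\varphi_n^*,c)\to\Phi(\kappa_1c-z_\alpha)$.
\item[(ii)] Let $F_0$ be continuous. Let $\varphi_n$ be any tests, not
necessarily based on ranks, of size at most $\alpha$ at $F=G=F_0$. Then
\[
\limsup_n\beta_n(\varphi_n,c)\le\Phi(\kappa_1c-z_\alpha).
\]
\item[(iii)] If $\beta_n(\varphi_n,c)$ converges to this bound, then
$E|\varphi_n-\varphi_n^*|\to0$ under $F=G=F_0$.
\end{enumerate}
\end{theorem}

In the least favourable alternatives, the likelihood ratio has about
$c\sqrt{\log n}/\lambda_1^2$ small steps, scattered at random on the logit scale
of the quantiles. Each step shifts the standardized count at its position by
$\lambda_1$. Almost all the steps lie far out in the tails, which is why
precedences and exceedances are decisive.

\subsection{Hazard rate orders}

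A larger class, natural in life testing, is
\[
H_{HR}:\quad G/F\ \text{ and }\ (1-G)/(1-F)\ \text{ are both nondecreasing.}
\]
These are the reversed hazard rate and hazard rate orders. The likelihood ratio
may now oscillate arbitrarily often.

\begin{theorem}\label{hazard}
Over the pairs in $H_{HR}$ with $\Delta^2\ge c\sqrt{\log n}$, the power of the
$S$-test is at least $\Phi(0.864\,\kappa_1c-z_\alpha)-o(1)$, uniformly.
\end{theorem}

Since $H_{LR}\subset H_{HR}$, Theorem~\ref{main}(ii) shows that the $S$-test has
maximin efficiency at least $0.864$ on $H_{HR}$. We do not determine the optimal
constant for this class.

\section{Two related problems}\label{related}

\subsection{Ordered normal means}

Let $X_i\sim N(\theta_i,1)$, $1\le i\le n$, be independent. We test the equality
of the means against $\theta_1\le\dots\le\theta_n$, with
$\Delta^2=\sum(\theta_i-\bar\theta)^2$. Define $S$ by \eqref{S}, now summing over
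$j<n$, with
\[
w_j=\frac1j+\frac1{n-j},\qquad Z_j=\sqrt{w_j}\,\sum_{i\le j}(\bar X-X_i).
\]

\begin{theorem}\label{normal}
On $\Delta^2\ge c\sqrt{\log n}$, the maximin power at level $\alpha$ and the
minimum power of the $S$-test both tend to $\Phi(\kappa_1c-z_\alpha)$. The minimum
power of Bartholomew's likelihood ratio test tends to
$\Phi(c/\sqrt3-z_\alpha)$.
\end{theorem}

The maximin efficiency of the likelihood ratio test is therefore
$1/(\sqrt3\kappa_1)\approx0.432$. If the $X_i$ are standardized group means, that
test asymptotically needs $2.31$ times as many observations per group to
guarantee the same power.

\subsection{Independence against total positivity}

Let $(X_i,Y_i)$, $1\le i\le n$, be a sample from a density $f$ on $\R^2$. We test
independence against
\[
H_{TP}:\quad f(x,y)f(x',y')\ge f(x,y')f(x',y)\quad\text{for }x<x',\ y<y'.
\]
Here $\Delta^2=4n\inf\int(\sqrt f-\sqrt{f_0})^2$, the infimum being over product
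densities $f_0$.

The counts are now joint exceedances in the four corners, in the spirit of
Olmstead and Tukey \cite{OT}. Obtain $\hat\zeta_i\in\R^2$ by applying
$r\mapsto\log\{r/(n+1-r)\}$ to the two ranks of the $i$th observation. For
$t\in\R^2$ off the axes, let $O_t$ be the quadrant with vertex $t$ that points
away from both axes. Put
\[
\pi(t)=\prod_{k=1}^2\frac1{1+e^{|t_k|}},\qquad
Z(t)=\operatorname{sgn}(t_1t_2)\,
\frac{\#\{i:\hat\zeta_i\in O_t\}-n\pi(t)}{\sqrt{n\pi(t)}} .
\]
With $T=\log n$ and $\omega=(\log T)^{3/2}$, define
\[
S^{(2)}=\int_\Omega\Big\{\exp\big(\lambda_2Z([t])-\lambda_2^2/2\big)-1\Big\}dt,
\qquad \Omega=\{t:|t_1|,|t_2|\ge\omega,\ |t_1|+|t_2|\le T-\omega\},
\]
where $[t]$ is $t$ rounded to the grid $T^{-4}\mathbb Z^2$.

\begin{theorem}\label{tp}
Against the densities in $H_{TP}$ with $\Delta^2\ge c\log n$, the maximin power
at level $\alpha$ tends to $\Phi(\kappa_2c-z_\alpha)$. It is attained by a
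distribution-free test which rejects when $S^{(2)}$ is large, or when a
preliminary sign test of vanishing size, defined in the proof, rejects.
\end{theorem}

\section{Discussion}\label{disc}

\subsection{Remark on stochastic order}

Theorem~\ref{main} cannot be extended to all pairs with $F\ge G$. Divide
$[0,1+1/J]$ into $J+1$ equal cells, and in each cell assign one half at random to
$F$ and the other to $G$. Let $F$ be uniform on its halves of the first $J$ cells,
and $G$ on its halves of the last $J$. Then $F\ge G$, and the two laws are
mutually singular. As $J\to\infty$, the probability that two observations share a
cell tends to zero, so the averaged law of the data tends in total variation to
that of $m+n$ independent uniform variables. No test can therefore guarantee
power above $\alpha$, even at the largest value of $\Delta$.

\subsection{Comparative comments}

Under $H_0$, the standardized Wilcoxon and Smirnov statistics, and $V_\rho$ with
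fixed $\rho>0$, are up to $o_P(1)$ fixed functionals of the Markov process $W$
in the Appendix, along subsequences on which $n/m$ converges. The standardized
$S$ is asymptotically independent of such functionals, because the values of $W$
on a bounded interval affect $S$ by only $O_P(1)$. By \eqref{lan}, the average
power of these tests against the least favourable prior tends to $\alpha$ for
every $c$. Combining thresholds is thus essential.

The extreme thresholds, whose sensitivity to outliers motivated \cite{SB}, are
not needed. The proofs are unchanged if the terms with
$\min(j,n+1-j)\le(\log n)^{1/4}$ are deleted from \eqref{S}.

Finally, the effective number of terms in $S$ is of order $\log n$, so the limits
are approached slowly. Exact or simulated critical values should be used in
practice, and we make no claim of superiority in small samples.

\appendix
\section{Proofs of Theorems}

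\subsection{Notation and three lemmas}

Let $p\in\{1,2\}$, and drop the index from $\gamma_p,\lambda_p,\kappa_p$. Put
\[
T=\log n,\quad L=T^{1/8},\quad \omega=(\log T)^{3/2},\quad
v_n=\lambda^2\sqrt{2\gamma T^p},\quad \tau=\kappa c .
\]
The letter $C$ denotes absolute constants. A quantity is \emph{negligible} if it
is $O_P(T^{-a})$ for every $a$, uniformly in the indices involved. An example is
$T^Ce^{-\omega/C}$.

On $\R^p$, let $|t|$ be the $\ell_1$ norm, and set
\[
K(t)=e^{-|t|/2},\qquad u(y)=\frac1{1+e^{-y}},\qquad
\sigma(t)=\prod_{k=1}^p\sqrt{u(t_k)\{1-u(t_k)\}} .
\]
Then $2^{-p}K\le\sigma\le K$, $\int(e^{xK}-1)\,dt=E_p(x)$, and
\begin{equation}\label{green}
\prod_{k=1}^p\big\{u(t_k\wedge t_k')-u(t_k)u(t_k')\big\}
=\sigma(t)\sigma(t')K(t-t').
\end{equation}
For $p=1$ let $\Omega=[-T+\omega,T-\omega]$. For $p=2$, $\Omega$ was defined in
Section~\ref{related}. In both cases its volume is $(2+o(1))T^p$. Let $\Omega'$ be
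the same set with $2\omega$ in place of $\omega$.

The drifts $b\ge0$ that arise from ordered alternatives will satisfy
\begin{equation}\label{H}
b(t')\ge b(t)K(t-t')\qquad\text{for all }t,t'.
\end{equation}
Then either $b\equiv0$, or $\log b$ is $\frac12$-Lipschitz and $\log(\sigma b)$ is
$1$-Lipschitz.

\begin{lemma}\label{key}
Let $\psi\ge0$, with $\psi(y)/y$ nondecreasing. Let $\mu$ be a finite positive
measure on $\Omega'$, and let $b\ge K*\mu$ satisfy \eqref{H}. Then
\[
\int_\Omega\psi(b)\,dt\ \ge\
\Big(4^{-p}\!\int_{|t|\le\omega}K\Big)
\Big(\inf_{a>0}\frac1{a^2}\int_{\R^p}\psi(aK)\Big)\int b\,d\mu .
\]
\end{lemma}

\begin{proof}
We may assume $b>0$. Using first $b\ge K*\mu$ and then \eqref{H},
\[
\int_\Omega\psi(b)\,dt
\ge\int\!\!\int_\Omega\frac{\psi(b(t))}{b(t)}K(t-y)\,dt\,\mu(dy)
\ge\int\frac1{b(y)}\int_{|t|\le\omega}\psi\big(b(y)K(t)\big)\,dt\,\mu(dy).
\]
The function $\psi(aK(t))/K(t)$ is nonincreasing in $|t|$. Its $K$-weighted mean
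over the ball is therefore at least its $K$-weighted mean over $\R^p$. Since
$\int K=4^p$, the result follows.
\end{proof}

Let $W$ be the continuous centred Gaussian field on $\R^p$ with covariance
$K(t-t')$. For a function $Z$, write
\[
\xi(Z)=v_n^{-1}\int_\Omega\big(e^{\lambda Z-\lambda^2/2}-1\big)\,dt .
\]

\begin{lemma}\label{gauss}
Let $b=b_n$ be nonrandom, and suppose that $\sup_\Omega|Z-W-b|=o_P(T^{-p/2})$.
\begin{enumerate}
\item[(a)] $\xi(W)\to N(0,1)$ in distribution. If $b=0$, then
$\xi(Z)=\xi(W)+o_P(1)$.
\item[(b)] Suppose that $b$ and $\mu$ are as in Lemma~\ref{key}, that $b\le L$ on
$\Omega$, and that $\int b\,d\mu\ge(c-o(1))T^{p/2}$. Then
$\xi(Z)\ge\xi(W)+\tau-o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $Z$ by $W+b$ multiplies $\int_\Omega e^{\lambda Z}$ by
$1+o_P(T^{-p/2})$, and $\operatorname{vol}(\Omega)/v_n=O(T^{p/2})$. So it suffices
to treat $Z=W+b$.

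(a) The field $\mathcal W=e^{\lambda W-\lambda^2/2}$ has mean $1$ and covariance
$e^{\lambda^2K}-1$, whose integral is $\gamma\lambda^4$. It is associated, because
$K\ge0$ \cite{Pi}. Newman's theorem \cite{Ne} states that, for a stationary
associated field on $\mathbb Z^p$ with summable covariances, the standardized sums
over the cubes of a growing regular partition converge jointly to independent
normal variables. Apply it to the integrals of $\mathcal W$ over unit cubes, and
approximate $\Omega$ by cubes of side $\lfloor\varepsilon T\rfloor$. The remainder
has variance at most $C$ times its volume. Letting $\varepsilon\to0$ proves (a).

(b) Let $\psi(y)=\min\{e^y-1,\,C_0(y+y^2)\}$, with $C_0$ a large constant. Then
$\psi(y)/y$ is nondecreasing, and $\psi(y)=e^y-1$ on an interval $[0,y_0]$, where
$y_0\to\infty$ as $C_0\to\infty$. For $a\le y_0$, \eqref{const} gives
$\int\psi(aK)\ge\gamma a^2$. For $a>y_0$, we have
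$\int\psi(aK)\ge\operatorname{vol}\{K\ge\frac12\}\,\psi(a/2)\ge\gamma a^2$ if $C_0$
is large enough. Lemma~\ref{key}, applied to $\lambda b$ and $\lambda\mu$, yields
\begin{equation}\label{gain}
a_n:=\int_\Omega\psi(\lambda b)\,dt\ge(\gamma\lambda^2c-o(1))T^{p/2}
=(\tau-o(1))v_n .
\end{equation}
Now $v_n\{\xi(W+b)-\xi(W)\}\ge\int_\Omega\mathcal W\,\psi(\lambda b)\,dt$. This
integral has mean $a_n$ and variance at most $CL^2a_n=o(a_n^2)$, which proves (b).
\end{proof}

In each problem we shall find statistics $\xi_n$ that are asymptotically $N(0,1)$
under the null hypothesis and satisfy
\begin{equation}\label{P}
\liminf_n\ \inf_{\Delta^2\ge cT^{p/2}}P(\xi_n>x)\ge\Phi(\tau-x)
\qquad\text{for all }x.
\end{equation}
The next lemma then supplies the converse. For $t\in\R^p$ and $x\in(0,1)^p$, put
\[
e_t(x)=\sigma(t)^{-1}\prod_k\big(\one\{x_k\le u(t_k)\}-u(t_k)\big).
\]
By \eqref{green}, $\langle e_t,e_{t'}\rangle=K(t-t')$ in $L^2$. Consider all
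functions $h=\lambda\sum_{i\le k}e_{t^i}$ with $k\le T^2$ and $t^i\in\Omega$. For
these, $\|h\|_2\le\lambda T^2$, and $\|h\|_\infty/\sqrt n$ is negligible because
$\|e_t\|_\infty=e^{|t|/2}$.

\begin{lemma}\label{lower}
Suppose that each such $h$ defines an alternative with likelihood ratio
$\Lambda_h$ relative to a null law $P_0$, and that, uniformly,
\begin{equation}\label{cross}
\Delta^2\ge\|h\|_2^2-o(1),\qquad
E_0\Lambda_h\Lambda_{h'}\le\exp\{\langle h,h'\rangle+o(1)\}.
\end{equation}
Suppose also that $\xi_n\to N(0,1)$ under $P_0$ and that \eqref{P} holds. If
$E_0\varphi_n\le\alpha$, then the minimum power of $\varphi_n$ on
$\Delta^2\ge cT^{p/2}$ is at most $\Phi(\tau-z_\alpha)+o(1)$. If it converges to
$\Phi(\tau-z_\alpha)$, then $E_0|\varphi_n-\one\{\xi_n>z_\alpha\}|\to0$.
\end{lemma}

\begin{proof}
Let $k=\lceil cT^{p/2}/\lambda^2\rceil+1$. Place in $\Omega$ a family of $k$
congruent cubes, at mutual distances at least $T^{1/4}$, each of volume
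$V=(2-o(1))T^p/k$. This is possible because their side is of order $\sqrt T$.
Choose $t^i$ uniformly in the $i$th cube, independently. Since
$\|h\|_2^2\ge k\lambda^2$, the resulting alternatives eventually satisfy
$\Delta^2\ge cT^{p/2}$.

Let $\Lambda$ be the prior mean of $\Lambda_h$. Pairs of points from different
cubes contribute $o(1)$ to $\langle h,h'\rangle$ in total, so
\[
E_0\Lambda^2\le(1+o(1))\{1+E_p(\lambda^2)/V\}^k\longrightarrow e^{\tau^2}.
\]
Let $N\sim N(0,1)$, $\ell(x)=e^{\tau x-\tau^2/2}$ and $\ell_a=\min(\ell,a)$. By
\eqref{P},
\[
\liminf_n E_0\Lambda\ell_a(\xi_n)\ge E\ell_a(N+\tau)=E\ell(N)\ell_a(N).
\]
Since $E\ell(N)^2=e^{\tau^2}$, expanding the square gives
\begin{equation}\label{lan}
\limsup_nE_0\{\Lambda-\ell_a(\xi_n)\}^2\le E\{\ell(N)-\ell_a(N)\}^2
=:\varepsilon_a^2 ,
\end{equation}
and $\varepsilon_a\to0$ as $a\to\infty$. For $a>q:=\ell(z_\alpha)$, it follows that
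\[
E_0\varphi_n\Lambda\le q\alpha+E\{\ell(N)-q\}_+
-E_0\big|\varphi_n-\one\{\xi_n>z_\alpha\}\big|\,|\ell_a(\xi_n)-q|
+\varepsilon_a+o(1).
\]
The first two terms add up to $\Phi(\tau-z_\alpha)$, which proves the bound. If the
bound is attained, the subtracted term has upper limit at most $\varepsilon_a$.
That term increases with $a$, so it tends to zero for each $a>q$. The last
assertion follows, because $\ell_a(N)$ has no atom at $q$.
\end{proof}

To prove \eqref{P} it is enough to consider an arbitrary sequence of
alternatives. When we distinguish cases, we pass to subsequences on which one
case holds throughout.

\subsection{Proofs of Theorems \ref{thnull} and \ref{main}}

Here $p=1$ and $\xi_n=S/v_n$. Note that $n/2\le\nu\le n$. Under $H_{LR}$, the
function $R=F\circ G^{-1}$ is concave on $(0,1)$, and $D(u)=R(u)-u\ge0$. Hence
\begin{equation}\label{star}
D(u)/u\ \text{ is nonincreasing},\qquad D(u)/(1-u)\ \text{ is nondecreasing}.
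\end{equation}
This says precisely that $b(t)=\sqrt\nu\,D(u(t))/\sigma(t)$ satisfies \eqref{H}.

Write $X_i=F^{-1}(U_i)$ and $Y_j=G^{-1}(V_j)$, where the $U_i$ and $V_j$ are
independent uniform variables with empirical distribution functions $\mathbb U$
and $\mathbb V$. Almost surely, $B_{j-1}=m\,\mathbb U(R(V_{(j)}))$. Define $t_j$ by
$u(t_j)=u_j$, and let $\sigma_j=\sigma(t_j)$.

\step{Step 1: Gaussian approximation.}
Suppose that $b\le L$ on $\Omega$. By \cite{KMT}, a uniform empirical process
based on $k$ observations can be coupled with a Brownian bridge with uniform error
$O_P(k^{-1/2}\log k)$. Let $\mathbb B_1,\mathbb B_2$ be such bridges for the two
samples, chosen independently. By \eqref{green},
\[
W(t)=\sqrt\nu\,\big\{m^{-1/2}\mathbb B_1(u(t))-n^{-1/2}\mathbb B_2(u(t))\big\}
/\sigma(t)
\]
has covariance $K$. With $V=V_{(j)}$, we have
\[
B_{j-1}/m-u_j=\{\mathbb U(R(V))-R(V)\}-\{\mathbb V(V)-V\}+D(V)+O(1/n).
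\]
Consider the $j$ for which $[t_j,t_{j+1})$ meets $\Omega$. For these,
$n\sigma_j^2\ge e^\omega/C$. Bernstein's inequality and a union bound give
$|V-u_j|\le C\sigma_j\sqrt{T/n}$ for all of them, with probability tending to one.
By \eqref{H}, $\sqrt\nu D(V)/\sigma_j-b(t_j)$ is then negligible, and
$|R(V)-u_j|\le C\sigma_j\sqrt{T/n}$. By L\'evy's modulus of continuity, moving the
arguments of the bridges to $u_j$ changes $Z_j$ by
$O_P(T^{3/4}(n\sigma_j^2)^{-1/4})$. The coupling error contributes
$O_P(T(n\sigma_j^2)^{-1/2})$. Therefore $Z_j-W(t_j)-b(t_j)$ is negligible.

For the same $j$, both $t_{j+1}-t_j$ and $w_j/(t_{j+1}-t_j)-1$ are negligible. The
step function $Z$ equal to $Z_j$ on $[t_j,t_{j+1})$ thus satisfies the
approximation hypothesis of Lemma~\ref{gauss}. The other terms of $S$ have total
weight $O(\omega)$, and each is at least $-w_j$. Consequently
\begin{equation}\label{sumint}
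\xi_n\ge(1-o(1))\,\xi(Z)-o(1).
\end{equation}

\step{Step 2: the null distribution.}
Under $H_0$, the numbers of $X$'s in the $n+1$ gaps of the $Y$-sample are
exchangeable. Hence $(B_{j-1}/m-u_j)/(1-u_j)$ is a martingale in $j$. Moreover,
$B_{j-1}$ is beta-binomial, and
\[
EZ_j^2=\frac{n(m+n+1)}{(n+2)(m+n)}\le1 .
\]
Doob's inequality gives $E\max Z_j^2\le C$ on each dyadic block of indices
$j\le n/2$. The upper half is symmetric. The indices with $t_j\notin\Omega$ occupy
$O(\omega)$ blocks, so their contribution to $S$ is at most
$C\omega\exp\{O_P(\sqrt\omega)\}=o_P(\sqrt T)$ in absolute value. Together with
Step~1 and Lemma~\ref{gauss}(a), this gives $\xi_n=\xi(W)+o_P(1)$ and proves
Theorem~\ref{thnull}.

\step{Step 3: large drifts.}
Let $I=\{t:|t|\le T-\frac13\log T\}$, and suppose that $\sup_Ib>L$. Then $b\ge L/2$
on a subinterval of $I$ of length one. The indices $j$ with $t_j$ in this
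subinterval have total weight $1+o(1)$, and they satisfy
$\min(j,n+1-j)\ge T^{1/3}/C$. The following statements hold for each such $j$
with probability tending to one, uniformly in $j$.

First, $D(V_{(j)})\ge D(u_j)/2$, by \eqref{star}. Let $Z_j^0$ be the statistic
computed from the $U$'s and $V$'s themselves. Given the $V$'s, the variable
$m\sigma_j(Z_j-Z_j^0)/\sqrt\nu$ is binomial with mean $mD(V_{(j)})$, which tends to
infinity. Hence $Z_j\ge Z_j^0+L/8\ge L/10$.

By Markov's inequality, indices of total weight at least $\frac12$ satisfy
$Z_j\ge L/10$, with probability tending to one. On that event
$S\ge e^{\lambda L/10}/C-CT$, so $\xi_n\to\infty$ in probability.

\step{Step 4: the remaining drifts.}
Suppose that $b\le L$ on $I$ and $\Delta^2\ge c\sqrt T$. Write $u(I)=[a,1-a]$, so
that $a\le T^{1/3}/n$. On this interval, \eqref{star} gives
\[
|D'(u)|\le\frac{D(u)}{u(1-u)}\le CLT^{-1/6}\longrightarrow0 .
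\]
The two tails outside $[G^{-1}(a),G^{-1}(1-a)]$ have $(F+G)$-mass at most
$4a+D(a)\le5a$. Therefore
\begin{equation}\label{energy}
\Delta^2\le4\nu\int_a^{1-a}\big(\sqrt{1+D'}-1\big)^2du+20\nu a
\le(1+o(1))\,\nu\int_0^1\tilde D'^2\,du+20T^{1/3},
\end{equation}
where $\tilde D$ equals $D$ on $[a,1-a]$, vanishes at $0$ and $1$, and is linear
on the two remaining intervals.

The function $\tilde D$ is concave and at most $D$. With $M=-\tilde D''\ge0$, we
have $\tilde D(u)=\int(u\wedge v-uv)\,M(dv)$. Transport $M$ to $I$ by $u^{-1}$, and
set $\tilde\mu=\sqrt\nu\,\sigma M$. By \eqref{green} and integration by parts,
\[
K*\tilde\mu=\sqrt\nu\,\tilde D(u(\cdot))/\sigma\le b,\qquad
\int b\,d\tilde\mu=\nu\int\tilde D\,dM=\nu\int_0^1\tilde D'^2\,du .
\]
The first relation shows that unit intervals in $I$ have $\tilde\mu$-mass at most
$2L$. Restricting $\tilde\mu$ to $\Omega'$ therefore reduces $\int b\,d\tilde\mu$ by
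at most $CL^2\omega=o(\sqrt T)$. By \eqref{energy}, Lemma~\ref{gauss}(b) applies to
the restricted measure. With \eqref{sumint} and Step~3, this proves \eqref{P}.

\step{Step 5: the converse.}
By the quantile transformation we may take $F_0$ uniform. Given $h$, let $F$ and
$G$ have densities $1+\sqrt\nu\,h/m$ and $1-\sqrt\nu\,h/n$. Since $h$ is
nonincreasing, this pair belongs to $H_{LR}$. Both densities differ negligibly
from $1$, and their difference is $h/\sqrt\nu$, so $\Delta^2=\|h\|_2^2+o(1)$. Also
\[
E_0\Lambda_h\Lambda_{h'}
=\Big(1+\frac{\nu\langle h,h'\rangle}{m^2}\Big)^m
\Big(1+\frac{\nu\langle h,h'\rangle}{n^2}\Big)^n\le e^{\langle h,h'\rangle}.
\]
By Theorem~\ref{thnull}, the exact critical value of $\xi_n$ tends to $z_\alpha$.
Lemma~\ref{lower} now gives (ii) and (iii), and (i) follows from (ii) and
\eqref{P}. \qed

\subsection{Proof of Theorem \ref{hazard}}

Under $H_{HR}$, $D$ is nonnegative and satisfies \eqref{star}; in particular it is
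locally Lipschitz. Steps 1 and 3 and inequality \eqref{energy} used nothing more.
In the case of Step~4, let $\tilde b=\sqrt\nu\,\tilde D(u(\cdot))/\sigma$. This
function equals $b$ on $I$, decays exponentially outside $I$, and satisfies
$|\tilde b'|\le\tilde b/2$. We have $du=\sigma^2dt$ and
$\sigma'/\sigma=-\frac12\tanh(t/2)$, so integration by parts gives
\[
\nu\int_0^1\tilde D'^2\,du=\int_\R\big(\tilde b'^2+\tfrac14\tilde b^2\big)\,dt
\le\tfrac12\int_\Omega b^2\,dt+CL^2\omega .
\]
Since $\psi(y)\ge1.544\,y^2$ and $2\times1.544>0.864\,\gamma_1$, inequality
\eqref{gain} holds with $0.864\,\tau$ in place of $\tau$. The rest of the proof is
unchanged. \qed

\subsection{Proof of Theorem \ref{normal}}

Let $D(u)=\int_0^u(\bar\theta-\theta_{\lceil nv\rceil})\,dv$,
$b=\sqrt n\,D(u(\cdot))/\sigma$ and $t_j=\log\{j/(n-j)\}$. The function $D$ is
concave and vanishes at $0$ and $1$. As in Step~4, $b=K*\mu$ for a measure $\mu$
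on $[-T,T]$, and $\int b\,d\mu=n\int D'^2=\Delta^2$. The representation
$Z_j=W(t_j)+b(t_j)$ is now exact.

Under the null hypothesis, the terms of $S$ with $t_j\notin\Omega$ have total
expected absolute value $O(\omega)$, so $S/v_n\to N(0,1)$. If $b>L$ somewhere on
$[-T,T]$, then $b(t_j)\ge L/C$ on a set of indices of weight at least $1/C$, and
$S/v_n\to\infty$ in probability. Otherwise, restricting $\mu$ to $\Omega'$ loses at
most $CL^2\omega$, and Lemma~\ref{gauss}(b) applies. This proves \eqref{P}.

For the converse, round each $t^i$ in $h$ to the nearest $t_j$, which changes inner
products negligibly, and put $\theta_i=-h((i-\frac12)/n)/\sqrt n$. Then
\eqref{cross} holds, and Lemma~\ref{lower} gives the first assertion.

Bartholomew's statistic is
$\bar\chi^2(X)=\max_v\{2\langle X,v\rangle-\|v\|^2\}$, the maximum being over
nondecreasing vectors with zero sum. Its null law is $\chi^2_{J-1}$, where $J$ is a
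sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$ \cite{BBBB}.
Hence $(\bar\chi^2-T)/\sqrt{3T}\to N(0,1)$.

Write $X=\theta+\varepsilon$, where we may take $\bar\theta=0$. Adding $\theta$ to
the maximizer for $\varepsilon$ shows that
\[
\bar\chi^2(X)\ge\bar\chi^2(\varepsilon)+\Delta^2+2\langle\varepsilon,\theta\rangle
=\bar\chi^2(\varepsilon)+\Delta^2+O_P(\Delta).
\]
The minimum power is thus at least $\Phi(c/\sqrt3-z_\alpha)-o(1)$. Conversely, take
$\theta_1<\theta_2=\dots=\theta_n$ with $\Delta^2=c\sqrt T$. Dropping the constraint
$v_1\le v_2$ gives $\bar\chi^2(X)\le Z_1^2+\bar\chi^2(X_2,\dots,X_n)$. Here
$Z_1^2=\Delta^2+O_P(\Delta)$, and the second term has its null law. This gives the
matching upper bound. \qed

\subsection{Proof of Theorem \ref{tp}}

Now $p=2$. Convolution with a spherical normal density preserves $H_{TP}$, and for
fixed $n$ both $\Delta$ and the power are continuous in $f\in L^1$. In proving
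\eqref{P} we may therefore assume that $f$ is smooth and positive, with
$\Delta^2\ge(c-o(1))T$. Transform both margins to the logistic law $u$. Call the
observations $\zeta_i$, and keep the name $f$ for their density. Let $P_0$ be the
product of the margins.

\step{Step 1: two identities.}
Let $M$ be the positive measure with density $\partial_1\partial_2\log f$, and put
\[
D(t)=P(\zeta\le t)-P_0(\zeta\le t),\qquad b=\sqrt n\,D/\sigma,\qquad
\varrho=1/(\sqrt n\,\sigma).
\]
Total positivity makes each coordinate stochastically increasing in the other.
Hence $D$ is concave as a function of either $u(t_k)$, and it vanishes at the
endpoints. Thus $b\ge0$, and \eqref{H} holds.

Take independent observations $\zeta,\zeta'$, and let
$[\zeta,\zeta']=\{t:\zeta\le t\le\zeta'\}$, which may be empty. If
$\zeta\le\zeta'$, exchanging the second coordinates multiplies the joint density
by $e^{-M[\zeta,\zeta']}$. Since $D(t)$ is the determinant of the table of the four
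quadrant probabilities at $t$,
\[
D(t)=E\big[(1-e^{-M[\zeta,\zeta']})\,\one\{t\in[\zeta,\zeta']\}\big].
\]
Put $\Gamma(t,t')=P(\zeta\le t\wedge t')P(\zeta\ge t\vee t')$, the probability that
$[\zeta,\zeta']$ contains both $t$ and $t'$. If $0\le M'\le M$ and $M'$ has total
mass $\|M'\|\le1$, then
\begin{equation}\label{sub}
D(t)\ge\big(1-\tfrac12\|M'\|\big)\int\Gamma(t,t')\,M'(dt'),\qquad
\Gamma(t,t')\ge\sigma(t)\sigma(t')K(t-t').
\end{equation}
The second inequality follows from $D\ge0$ and \eqref{green}. For the cells
$Q_x=x+[0,1)^2$, $x\in\mathbb Z^2$, taking $M'$ on $Q_x$ in \eqref{sub} yields
\begin{equation}\label{cell}
\min\{1,M(Q_x)\}\le Cb(x)\varrho(x).
\end{equation}

Next let $s_1\ge s_2\ge\cdots$ be the singular values of the kernel $\sqrt f$. Then
$\sum s_i^2=1$ and $\Delta^2=8n(1-s_1)$. Integrating the squared $2\times2$ minors
of $\sqrt f$ gives
\[
\mathcal H:=E\big(1-e^{-M[\zeta,\zeta']/2}\big)^2
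=\tfrac12\Big(1-\sum s_i^4\Big)\ge\max(s_1^2,\tfrac12)\,(1-s_1^2).
\]
Whenever $\mathcal H\to0$, it follows that
\begin{equation}\label{hell}
(1-o(1))\Delta^2\le4n\mathcal H\le nE\min\{2,M[\zeta,\zeta']\}^2 .
\end{equation}
The second inequality in \eqref{hell} holds without this proviso.

\step{Step 2: the preliminary test.}
Group the observations into $\lfloor n/2\rfloor$ disjoint pairs. Let $\cR_i$ be the
axis-parallel rectangle spanned by the $i$th pair, and $\hat\cR_i$ the rectangle
spanned by the corresponding $\hat\zeta$'s. Let $\epsilon_i=1$ if the pair is
concordant, and $\epsilon_i=-1$ otherwise. All the $\hat\cR_i$ are determined by
the collection of the $\cR_i$. Given that collection, the $\epsilon_i$ are
independent, with means $\tanh\{M(\cR_i)/2\}\ge0$.

Let $\chi_{x,a}(\cR)$ indicate that $x$ is within $\ell_\infty$ distance $a$ of
$\cR$, and put
\[
\phi_a(\cR)=\min\Big\{1,\ \sum_{x:\,Q_x\not\subset\Omega'}
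\varrho(x)\chi_{x,a}(\cR)\Big\}.
\]
The preliminary test rejects if
\[
\sum_i\epsilon_i\,g(\hat\cR_i)>(\log T)\Big\{\sum_ig(\hat\cR_i)^2\Big\}^{1/2}
\]
for $g=\phi_2$, or for $g=\chi_{x,2}$ with some $x\in\mathbb Z^2$, $|x|\le T+2$. By
Hoeffding's inequality, its size is at most $CT^2e^{-(\log T)^2/2}\to0$. Set
$\xi_n=\infty$ if it rejects, and $\xi_n=S^{(2)}/v_n$ otherwise. This statistic
depends only on the ranks, so its exact critical value gives a distribution-free
test.

We use the following criterion for power. Suppose that
$g_-(\cR_i)\le g(\hat\cR_i)\le g_+(\cR_i)$, where $g_\pm$ are nonrandom functions
with values in $[0,1]$. Put
\[
\mathfrak a=nE\big[g_-(\cR)\tanh\{M(\cR)/2\}\big],\qquad
\mathfrak b=nEg_+(\cR)^2 .
\]
If $\mathfrak a\to\infty$ and $\mathfrak a^2/(\mathfrak b\log^2T)\to\infty$, then the
preliminary test rejects with probability tending to one. Indeed, the conditional
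mean of $\sum\epsilon_ig(\hat\cR_i)$ is at least $\mathfrak a/3$ with probability
tending to one, by Chebyshev's inequality, while
$\sum g(\hat\cR_i)^2=O_P(\mathfrak b)$ bounds its conditional variance. The
conclusion persists if the two-sided bound fails for $o_P(\mathfrak a)$ pairs,
provided $\mathfrak a/\log^2T\to\infty$.

The ratio of the uniform empirical distribution function to the identity tends to
one in probability, uniformly on $[a_n,1]$, when $na_n\to\infty$ \cite{We}. Hence,
with probability tending to one,
\begin{equation}\label{ranks}
|\hat\zeta_{ik}-\zeta_{ik}|\le1\quad\text{whenever}\quad
\min(|\hat\zeta_{ik}|,|\zeta_{ik}|)\le T-\tfrac1{10}\log T .
\end{equation}
This covers all but $O(T^{1/10})$ observations.

\step{Step 3: two cases detected by the preliminary test.}
First suppose that $b(t)>L$ for some $|t|\le T$. The bound
$P(\zeta\le t)\le u(t_1\wedge t_2)$ gives
$b(t)\le\sqrt n\,e^{-|t_1-t_2|/2}\le e^{T-\|t\|_\infty}$. Thus
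$\|t\|_\infty<T-\frac18\log T$. Let $t\in Q_x$. By \eqref{ranks}, for $g=\chi_{x,2}$
we may take $g_-=\one\{t\in\cR\}$ and $g_+=\chi_{x,3}$. Then
$\mathfrak a=2nD(t)\ge L/2$. Concordance is at least as likely as discordance, so
\eqref{H} gives
\[
\mathfrak b\le CnP(\zeta\le t)P(\zeta\ge t)\le Cn\{D(t)+\sigma(t)^2\}.
\]
The last step uses the determinant formula for $D$. Hence
$\mathfrak a^2/\mathfrak b\ge\min\{nD(t),b(t)^2\}/C\ge L/C$, and the criterion
applies.

From now on, assume that $b\le L$ on $\{|t|\le T\}$. Since $\varrho\ge1$ outside
this set, \eqref{cell} gives
\begin{equation}\label{cell2}
\min\{1,M(Q_x)\}\le CL\varrho(x)\qquad\text{for every }x .
\end{equation}
Let $\mathcal E=nE\min\{1,M(\cR\setminus\Omega')\}^2$, and suppose next that
$\mathcal E>T^{7/8}$. For $g=\phi_2$ take $g_-=\phi_1$ and $g_+=\phi_3$, which is
valid for all but $O(T^{1/10})$ pairs. By \eqref{cell2},
$\min\{1,M(\cR\setminus\Omega')\}\le CL\phi_1(\cR)$. As
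$\tanh(y/2)\ge\frac13\min(1,y)$, we obtain
$\mathfrak a\ge\mathcal E/(CL)\ge T^{3/4}/C$.

To bound $\mathfrak b$, cover $\{|t|>T-6\}$ by $O(T)$ outward quadrants whose
vertices have norm $\lfloor T\rfloor-7$. Each has probability at most $CL/n$ under
both $P$ and $P_0$. The corners of $\cR$ are two points with law $P$ and two points
with law $P_0$. So, except with probability $CLT/n$, all the corners have norm at
most $T-6$.

In that event only points $x$ with $|x|\le T$ contribute to $\phi_3$, and at most
$CT\omega$ of them satisfy $Q_x\not\subset\Omega'$. Moreover, the two observations
lie in cells $Q$ with $P(Q)\le CLP_0(Q)$, because $D\le CL\sigma^2$ at the corners
of these cells. Each $\chi_{x,3}$ is almost surely determined by the two cells, and
$E_0\chi_{x,3}\chi_{y,3}\le C\sigma(x)\sigma(y)K(x-y)$ by \eqref{green}. Summing over
$x$ and $y$ gives $\mathfrak b\le CL^2T\omega$. Thus
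$\mathfrak a^2/\mathfrak b\ge T^{1/4}/(C\omega)$, and the criterion applies again.

\step{Step 4: the remaining case.}
Suppose now that $\mathcal E\le T^{7/8}$. Let $M'$ be the restriction of $M$ to
$\Omega'$. Its total mass is negligible, by \eqref{cell2}. Put
$\mu=(1-\frac12\|M'\|)\sqrt n\,\sigma M'$. By \eqref{sub},
\[
b\ge K*\mu,\qquad
nE\,M'[\zeta,\zeta']^2=n\iint\Gamma\,dM'dM'\le(1+o(1))\int b\,d\mu .
\]
Minkowski's inequality now gives
\[
\big(nE\min\{2,M[\zeta,\zeta']\}^2\big)^{1/2}
\le(1+o(1))\Big(\int b\,d\mu\Big)^{1/2}+2\sqrt{\mathcal E}.
\]
Since $\int b\,d\mu\le CL^2T^2$ by \eqref{cell2}, we have $\mathcal H\to0$. Then
\eqref{hell} shows that $\int b\,d\mu\ge(c-o(1))T$, as required in
Lemma~\ref{gauss}(b).

\step{Step 5: Gaussian approximation.}
We verify the approximation hypothesis of Lemma~\ref{gauss} whenever $b\le L$ on
$\{|t|\le T\}$. This includes the null hypothesis. There are $k=O(T^{10})$ grid
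points. At each of them, $\pi/\sigma^2-1$ and $D/\sigma^2$ are negligible, and
$P(O_t)=\pi(t)+\operatorname{sgn}(t_1t_2)D(t)$.

We first replace $\hat\zeta_i$ by $\zeta_i$. By Bernstein's inequality, with
probability tending to one, each sample quantile involved lies within
$\eta_l=Te^{|t_l|/2}/\sqrt n$ of the coordinate $t_l$. The two counts then differ by
at most the number of observations between two nonrandom quadrants. By \eqref{H},
the mean of this number is at most
\[
Cn\sigma(t)^2(\eta_1+\eta_2)\le CTe^{-\omega/2}\sqrt n\,\sigma(t).
\]
Markov's inequality and a union bound show that the change in $Z$ is negligible.

After this replacement, $Z$ is a sum of independent $k$-vectors, and its mean
differs negligibly from $b$. The centred summands have total third absolute moment
$\vartheta\le Ck^{3/2}e^{-\omega/2}$. Yurinskii's coupling
\cite[Chapter~10]{Po} provides, for each $\delta>0$, a Gaussian vector with the
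same mean and covariance which lies within $3\delta$ of the sum, except with
probability $Cy(1+|\log y|)$, where $y=\vartheta k/\delta^3$. We take
$\delta=T^{-2}$.

The covariance matrix differs negligibly from $K(t-t')$. For points in different
quadrants of the plane, both quantities are negligible. For points in the same
quadrant, $O_t\cap O_{t'}=O_{t''}$, and the difference
$\pi(t'')/\{\sigma(t)\sigma(t')\}-K(t-t')$ is negligible. By \eqref{H},
$D(t'')\le C\min\{D(t),D(t')\}$, so $D(t'')/\{\sigma(t)\sigma(t')\}$ is negligible.
So is $P(O_t)P(O_{t'})/\{\sigma(t)\sigma(t')\}$.

Covariance matrices satisfy
$\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$ in operator norm.
The centred Gaussian vector can therefore be coupled with the values of $W$ on the
grid, with negligible error. Finally, rounding to the grid changes $W$ by
$O_P(T^{-2}\sqrt{\log T})$ and $b$ by $O(LT^{-4})$, uniformly on $\Omega$. Hence
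\[
\sup_{t\in\Omega}|Z([t])-W(t)-b(t)|=o_P(1/T).
\]
Lemma~\ref{gauss} and Steps 2--4 give the null limit of $\xi_n$ and \eqref{P}.

\step{Step 6: the converse.}
Take the uniform law on $(0,1)^2$ as the null law, and let $f_h$ be the density on
this square proportional to $\exp(h/\sqrt n)$. Each $e_t$ is a product of two
nonincreasing functions, so $f_h$ belongs to $H_{TP}$. Because
$\|h\|_\infty/\sqrt n$ is negligible, so are the $L^2$ norms of
\[
\sqrt n\,(f_h-1)-h\qquad\text{and}\qquad 2\sqrt n\,(\sqrt{f_h}-1)-h .
\]
The first gives
$E_0\Lambda_h\Lambda_{h'}=\langle f_h,f_{h'}\rangle^n
\le\exp\{\langle h,h'\rangle+o(1)\}$.
The function $h$ integrates to zero in each variable, so the kernel
$1+h/(2\sqrt n)$ is at distance $\|h\|_2/(2\sqrt n)$ from the kernels of rank one.
The second approximation then gives $\Delta^2\ge\|h\|_2^2-o(1)$. Thus \eqref{cross}
holds, and Lemma~\ref{lower} completes the proof. \qed

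\end{document}
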